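# How Many Checks Does Secure Distributed Training Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is trained on public data, any reported gradient can be recomputed, and a peer caught lying can be banned. Such checks are known to restore the linear speedup that Byzantine peers otherwise destroy. We ask how many checks this takes. For smooth convex problems with $n$ peers, a constant Byzantine fraction and $K$ steps, the answer depends on the tails of the gradient noise. With a finite fourth moment it is $\Theta(n\sqrt K)$, and bounded noise is no easier. With only a finite variance it is $\Theta(nK)$, a constant fraction of all the work. We also determine the exponents between these cases. The costly attack is to hide large gradients, and our protocol resists it by listening to the peers whose past reports were the *noisiest*.

## 1 Introduction

Pooling $n$ machines reduces the stochastic error of $K$ steps of convex optimization from $1/\sqrt K$ to $1/\sqrt{nK}$. If a constant fraction of them is Byzantine, no method that relies on their reports alone keeps this gain (Alistarh et al., 2018).

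Gorbunov et al. (2022) showed that public data offers a way out. In their protocol, BTARD, $m$ validators per step recompute the gradients of random peers. Their bound matches the Byzantine-free one once the run contains about $K+n^{5/2}\sqrt K$ checks. The analysis uses an unusual condition, their Assumption 3.2, which bounds a weak fourth moment of the noise. Its stated purpose is to make false alarms rare in one verification procedure.

We ask for the smallest number of checks with which *any* protocol recovers the Byzantine-free rate. It turns out that the fourth moment is a threshold of the problem itself. Our contributions are the following.

- We propose Ledger-SGD, which attains the accelerated Byzantine-free rate for any Byzantine fraction below $1/2$. It makes $O(n\sqrt K)$ checks if the noise has four moments.
- We prove a matching lower bound, valid even for trusted checks chosen adaptively after all reports are in. It gives the optimal iteration complexity for $m$ checks per step.
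- With fewer than four moments, we show that the cost grows polynomially and find its exponents. Under bounded variance alone, $m$ checks per step allow a speedup of at most $O(m\log^2(e+n/m))$.

## 2 Related work

### 2.1 Byzantine-tolerant optimization

**Approaches without checks.** Alistarh et al. (2018) filter peers by running sums of their reports and obtain nearly optimal convex rates under bounded noise. Our treatment of very large gradients is a variant of their filter.

**Approaches with checks.** Chen et al. (2018) use redundancy at every step. Gupta & Vaidya (2019) use it at random steps and suggest checking outliers more often. Gorbunov et al. (2022) prove convergence rates with random checks, and Tupitsa et al. (2023) extend them to variational inequalities. We know of no earlier lower bound on the number of checks needed for a given convergence rate.

### 2.2 Estimation with verification

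Gouleakis et al. (2018) certify sums by verifying records in proportion to their values. Black & Ye (2025) study distribution testing with verification queries. Correcting cheap guesses by a reweighted random sample of true values goes back to Horvitz & Thompson (1952) and also underlies prediction-powered inference (Angelopoulos et al., 2023). We use this correction too.

Our lower bounds start from the usual device of making two contaminated mixtures equal (see Qiao & Valiant, 2018). The new requirement is that the lies be produced online and reveal little even when they are caught.

## 3 Method

We minimize $f(x)=\mathbb E f(x,\xi)$ over a closed convex set $Q\subseteq\mathbb R^d$ lying within distance $R$ of a point $x^0\in Q$. The function $f$ is convex and $L$-smooth, with minimizer $x^*$. The *error* of a point $x$ is $f(x)-f(x^*)$.

**Assumption 3.1.** For known $\sigma>0$ and $\alpha\in[2,4]$ and all $x\in Q$,
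$$\mathbb E\nabla f(x,\xi)=\nabla f(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha .$$

Noise with more than four moments is covered by $\alpha=4$.

In a *round*, each of $n$ peers is given a point and a fresh independent sample, and reports a gradient. A *check* of any past report returns the true stochastic gradient. The protocol has no other access to the samples.

At most $\delta n$ peers are Byzantine, where $\delta\in(0,1/2)$ is fixed. They collude and see everything generated so far, including the true gradients of the current round, but not future randomness. A *static* adversary chooses them in advance, as in BTARD. An *adaptive* adversary may corrupt peers during the run. We write $\mathcal G$ for the set of peers that are never corrupted. Constants $c,C>0$ depend only on $\delta$ and may change between occurrences.

For $s\ge1$, define
$$T_\alpha(s,K)=\min\{K^{1/\alpha},\,s^{1/(\alpha-2)}\},\qquad F_\alpha(s,K)=\sqrt K\;T_\alpha(s,K)^{2-\alpha/2},$$
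where $s^{1/0}=\infty$. Then $\sqrt K=F_4\le F_\alpha\le F_2=K$.

### 3.1 Ledger-SGD

Set $r=\lfloor n/2\rfloor+1$ and
$$\tau=\sigma n^{1/(\alpha-2)},\quad p=\frac{F_\alpha(n,K)}K,\quad \Delta_0=\sigma\sqrt{\frac Kn},\quad \gamma=\min\Big\{\frac1{4L},\frac{R\sqrt n}{\sigma K^{3/2}}\Big\}.$$
The *head* of a vector $y$ is $y\min\{1,\tau/\|y\|\}$, and its *tail* is the remainder. Among $n$ points, the *majority radius* of a point is the $r$-th smallest of its distances to these points, itself included.

Given the iterates $z^k$ below, let $J_kv=\frac kK\big(v,\langle v,z^{k-1}-x^0\rangle/R\big)\in\mathbb R^{d+1}$. For sequences $v=(v^1,v^2,\dots)$, define the seminorm
$$|v|_l=\max\Big\{\max_{j\le l}\Big\|\sum_{k\le j}J_kv^k\Big\|,\ \Big(\sum_{k\le l}\|v^k\|^2\Big)^{1/2}\Big\}.$$

**Algorithm 1 (Ledger-SGD).** Start from $z^0=\bar x^0=x^0$ and ledgers $E_i^0=0$. For $k=1,\dots,K$:

1. Set $x^k=\frac{k-1}{k+1}\bar x^{k-1}+\frac2{k+1}z^{k-1}$.
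2. **Pilot round.** Collect gradients at $x^k$. Let $c^k$ be the report of smallest majority radius.
3. **Main round.** Collect fresh gradients at $x^k$. Let $\tilde y_i^k$ be the report of peer $i$ minus $c^k$, and let $y_i^k$ be its true gradient minus $c^k$. Denote their heads by $\tilde h_i^k,h_i^k$ and their tails by $\tilde w_i^k,w_i^k$.
4. **Selection.** Let $\mathcal S_k$ be the $\lceil n/4\rceil$ unbanned peers with the **largest** ledgers $E_i^{k-1}$, breaking ties by index.
5. **Checks.** Check the main report of each unbanned peer independently with probability $p_i^k=\min\{1,\,p(1+\|\tilde h_i^k\|^2/\sigma^2)\}$. Let $\chi_i^k$ indicate a check. Ban every peer caught lying, and treat its later reports as zero.
6. **Heads.** Set $E_i^k=E_i^{k-1}+\|\tilde h_i^k\|^2$ and
$$\hat h^k=\frac1{|\mathcal S_k|}\sum_{i\in\mathcal S_k}\Big(\tilde h_i^k+\frac{\chi_i^k}{p_i^k}(h_i^k-\tilde h_i^k)\Big).$$
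7. **Tails.** Let $\rho_i^k$ be the majority radius of the sequence $\tilde w_i$ in $|\cdot|_k$. Take the smallest $\Delta_k\in\{\Delta_0,2\Delta_0,4\Delta_0,\dots\}$ for which $\mathcal W_k=\{i:\rho_i^k\le\Delta_k\}$ has at least $r$ elements. Let $\hat w^k$ be the average of $\tilde w_i^k$ over $\mathcal W_k$.
8. With $\hat g^k=c^k+\hat h^k+\hat w^k$, set $z^k=\mathrm{proj}_Q(z^{k-1}-\gamma k\hat g^k)$ and $\bar x^k=\frac{k-1}{k+1}\bar x^{k-1}+\frac2{k+1}z^k$.

The algorithm uses $2K$ rounds. Steps 1 and 8 are the accelerated method of Lan (2012).

### 3.2 Convergence analysis

**Theorem 3.1.** Under Assumption 3.1 and against any adaptive adversary, Algorithm 1 makes at most $CnF_\alpha(n,K)$ checks in expectation, and
$$\mathbb E f(\bar x^K)-f(x^*)\le\frac{4LR^2}{K^2}+\frac{C\sigma R}{\sqrt{nK}}.$$

Call a protocol *$(\varepsilon,A)$-secure* if, for every problem and adversary in the stated class, its error is at most $\varepsilon$ with probability at least $3/4$ and it makes at most $A$ checks in expectation. The next two theorems hold for all $n,K$ and $s\ge1$, already for linear $f$ and $d=1$.

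**Theorem 3.2 (light tails).** Let the noise be bounded by $\sigma$ and the adversary be static. A $K$-round protocol that is $(c\sigma R/\sqrt{sK},\,A)$-secure has $A\ge cs\sqrt K$.

**Theorem 3.3 (heavy tails).** Let Assumption 3.1 hold. A $K$-round protocol that is $\big(c\sigma R/(\Gamma\sqrt{sK}),\,A\big)$-secure has $A\ge c\,\Gamma sF_\alpha(s,K)$, where
$$\Gamma=\begin{cases}\ln(400/\delta)&\text{for adaptive adversaries,}\\ \ln\big(e+nT_\alpha(s,K)^{\alpha-2}/s\big)\le\ln(e+n)&\text{for static adversaries.}\end{cases}$$

Taking $s$ to be a small constant multiple of $n/\Gamma^2$ (of $n$ in Theorem 3.2) gives the last column of Table 1.

**Table 1.** Total number of checks needed for error $O(\sigma R/\sqrt{nK})$, when this term dominates $LR^2/K^2$ and $n$ exceeds a constant. Constants depend on $\delta$, $\alpha$ and the constant in the target error.

| Noise | Sufficient | Necessary |
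|---|---|---|
| Bounded, or four moments | $n\sqrt K$ | $n\sqrt K$ |
| $\alpha$ moments, $2<\alpha<4$ | $n\min\{K^{2/\alpha},\ \sqrt K\,n^{\frac{4-\alpha}{2\alpha-4}}\}$ | the same$^\dagger$ |
| Bounded variance | $nK$ | $nK$ |
| Assumption 3.2 of BTARD (Appendix A.4) | $n\sqrt{K\log n}$ | $n\sqrt K$ |

$^\dagger$For adaptive adversaries, and up to a power of $\log n$ for static ones. All other entries hold for both.

**Corollary 3.1.** Let $\alpha=4$, $1\le m\le n$ and $N=\sigma^2R^2/\varepsilon^2\ge1$, and let the adversary be static. With $m$ checks per round on average, error $\varepsilon$ is reached with probability $3/4$ in
$$O\Big(\sqrt{\frac{LR^2}{\varepsilon}}+\frac Nn+\Big(\frac Nm\Big)^{2/3}\Big)$$
rounds. Every such protocol needs $\Omega((N/m)^{2/3})$ rounds.

**Discussion of the bounds.** The first two terms of Corollary 3.1 are the optimal complexity for $n$ honest peers in high dimension (Woodworth et al., 2018). The third is therefore the exact order of the cost of Byzantine peers. For fixed $\delta$, the corresponding term for BTARD is $n^2\sqrt N/m$, or $n\sqrt N/m$ if the number of attackers at each step is known. Those bounds require $\delta\le0.1$. By the AM–GM inequality, $(N/m)^{2/3}\le N/n+\sqrt n\sqrt N/m$, so the factor $n^2$ drops to $\sqrt n$.

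**Intuition behind the proofs.** At checking rate $p$, a peer can lie about $1/p$ times. The correction in step 6 turns these lies into zero-mean noise of total variance about $\sigma^2/p^2$ per peer. This equals the honest variance $K\sigma^2$ when $p=K^{-1/2}$.

That calculation assumes lies of size about $\sigma$. Large invented reports are easy to handle, because they can be checked more often. The difficulty is *censoring*: a peer with a large true gradient reports an ordinary one. No single report reveals this, but censoring lowers the peer's sum of squared norms. A peer that stays among the largest ledgers can hide only as much as an honest ledger fluctuates. Four moments keep this fluctuation at $\sigma^2\sqrt K$, and fewer do not.

**Results for bounded variance.** Take $\alpha=2$ and $s=Cm$ in Theorem 3.3. With $m$ checks per round, a static adversary forces $K=\Omega\big(N/(m\ln^2(e+n/m))\big)$. Thus unchecked gradients improve the worst-case stochastic term by at most a polylogarithmic factor.

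The proof also applies to $f(x,\xi)=\frac12(x-\xi)^2$. Tupitsa et al. (2023, Table 1) list a leading term of order $\sigma^2/(n\varepsilon)$ for their restarted methods under bounded variance. For $n\gg m$, a bound of that form cannot hold uniformly over this class if Byzantines may see their own gradient before deciding to lie. The BTARD bounds quoted above assume lighter tails and are not contradicted.

### 3.3 Untrusted validators

Against a static adversary, a check can be replaced by a majority vote of $C\log(2nK/\beta)$ random peers. By Hoeffding's inequality and a union bound, all votes are correct with probability $1-\beta$. The rest of Algorithm 1 depends only on reports and coins. Given a broadcast channel and an ideal public coin, the trusted checker can thus be removed at a logarithmic cost. We do not claim the All-Reduce communication cost of BTARD.

## 4 Conclusion

With four moments, recomputing a $K^{-1/2}$ fraction of the gradients is necessary and sufficient for the Byzantine-free convex rate. As the tails grow heavier, this fraction rises to a constant. The two logarithmic gaps in Table 1, the sharp dependence on $\delta$ and a bandwidth-optimal implementation remain open.

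# Appendix

## A Convergence analysis: proofs

### A.1 Preliminaries

We use Doob's inequality $\mathbb E\max_l\|M_l\|^2\le4\mathbb E\|M_K\|^2$ for martingales. We also use the following form of the median argument of Nemirovski & Yudin (1983). It is deterministic, so it covers adaptive corruptions.

**Lemma A.1.** Let $|\cdot|$ be a seminorm, and let $v$, $v_i$, $\tilde v_i$ ($i\le n$) be points with $\tilde v_i=v_i$ for $i\in\mathcal G$. Let $\rho_i$ be the majority radius of $\tilde v_i$. Let $D$ be the $r$-th smallest of the numbers $|v_i-v|$, $i\in\mathcal G$. Then:

(a) $|\tilde v_i-v|\le\rho_i+D$ for all $i$;

(b) at least $r$ peers have $\rho_i\le2D$;

(c) at least $(\frac12-\delta)n$ peers have $|v_i-v|\ge D$. In particular, $D^a\le\frac Cn\sum_{i=1}^n|v_i-v|^a$ for every $a>0$.

*Proof.* Let $H\subseteq\mathcal G$ consist of $r$ peers within distance $D$ of $v$. Any two sets of $r$ peers intersect, which gives (a). The members of $H$ satisfy (b). The count in (c) is at least $|\mathcal G|-r+1\ge(\frac12-\delta)n$. ∎

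In the analysis, all peers, including banned ones, have fresh true gradients in every round. Let $\mathcal F_k$ be the history up to the choice of $c^k$. Given $\mathcal F_k$, the vectors $y_1^k,\dots,y_n^k$ are i.i.d., and $\mathcal S_k$ and $z^{k-1}$ are fixed.

Let $\bar h^k$, $\bar w^k$ and $v^k$ be the conditional means of $h_i^k$, $w_i^k$ and $\|h_i^k\|^2$ given $\mathcal F_k$. They do not depend on $i$, and
$$\nabla f(x^k)=c^k+\bar h^k+\bar w^k .$$
Write $T=T_\alpha(n,K)$, $F=F_\alpha(n,K)$ and
$$M_i=\max_{l\le K}\Big|\sum_{k\le l}(\|h_i^k\|^2-v^k)\Big|,\qquad v^*=\max_{k\le K}v^k .$$

**Lemma A.2.** We have $\mathbb E\|h_i^k\|^2\le C\sigma^2$, $\ \mathbb E\|w_i^k\|^2\le C\sigma^2/n$ and $\ \mathbb EM_i+\mathbb Ev^*\le C\sigma^2F$.

*Proof.* Apply Lemma A.1 to the pilot round. It gives $\|c^k-\nabla f(x^k)\|\le3D$ with $\mathbb ED^\alpha\le C\sigma^\alpha$. Hence $\mathbb E\|y_i^k\|^\alpha\le C\sigma^\alpha$, which implies the first bound.

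Tails vanish if $\alpha=2$. Otherwise $\|w_i^k\|^2\le\tau^{2-\alpha}\|y_i^k\|^\alpha$, which gives the second bound.

For the third, write $\|h_i^k\|^2=a_k+b_k$ with $a_k=\min\{\|h_i^k\|^2,\sigma^2T^2\}$. Then
$$\mathbb Ea_k^2\le(\sigma T)^{4-\alpha}\,\mathbb E\|y_i^k\|^\alpha\le C\sigma^4F^2/K .$$
If $\sigma T=\tau$, then $b_k=0$. Otherwise $T^\alpha=K$ and $F=T^2$, so $\mathbb Eb_k\le(\sigma T)^{2-\alpha}\mathbb E\|y_i^k\|^\alpha\le C\sigma^2F/K$. By Doob's and Jensen's inequalities, both $\mathbb EM_i$ and $\mathbb Ev^*$ are at most
$$2\Big(\sum_k\mathbb Ea_k^2\Big)^{1/2}+2\sum_k\mathbb Eb_k\le C\sigma^2F. \qquad ∎$$

### A.2 Quality of the aggregation

**Lemma A.3 (heads).** The expected number of checks is at most $CnF$. Moreover,
$$\mathbb E[\hat h^k\mid\mathcal F_k]=\bar h^k,\qquad\sum_{k=1}^K\mathbb E\|\hat h^k-\bar h^k\|^2\le\frac{CK\sigma^2}n .$$

*Proof.* **Checks.** Let $\mathcal L_i$ be the set of steps at which peer $i$ is not yet banned and $\tilde y_i^k\ne y_i^k$. The coins are tossed after the reports, and the first checked lie leads to a ban. Therefore
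$$\mathbb E\sum_{k\in\mathcal L_i}p_i^k=\mathbb E\sum_{k\in\mathcal L_i}\chi_i^k\le1. \tag{1}$$
At a truthful step, $p_i^k\le p(1+\|h_i^k\|^2/\sigma^2)$. So peer $i$ is checked at most $1+CpK\le CF$ times in expectation.

Let $\mathcal L_i'=\{k\in\mathcal L_i:p_i^k<1\}$ and $U_i=\sum_{k\in\mathcal L_i'}\|\tilde h_i^k\|^2$. By (1), $\mathbb EU_i\le\sigma^2/p$.

**Mean and variance.** We have
$$\hat h^k-\bar h^k=\frac1{|\mathcal S_k|}\sum_{i\in\mathcal S_k}(h_i^k-\bar h^k)+\frac1{|\mathcal S_k|}\sum_{i\in\mathcal S_k}\Big(\frac{\chi_i^k}{p_i^k}-1\Big)(h_i^k-\tilde h_i^k).$$
The terms of the first sum are independent and centered given $\mathcal F_k$. The terms of the second are independent and centered given also the samples and reports of step $k$. They vanish unless $k\in\mathcal L_i'$, in which case $\|\tilde h_i^k\|^2<\sigma^2/p$, so they are square integrable. This proves unbiasedness. Since $p_i^k\ge p$, it also gives
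$$\sum_k\mathbb E\|\hat h^k-\bar h^k\|^2\le\frac{CK\sigma^2}n+\frac{32}{n^2p}\sum_{i=1}^n\mathbb E(U_i+H_i),\qquad H_i=\sum_{k\in\mathcal L_i':\ i\in\mathcal S_k}\|h_i^k\|^2. \tag{2}$$

**The ledger bounds $H_i$.** Suppose the sum defining $H_i$ is nonempty, and let $l$ be its last step. Put $V^j=\sum_{k\le j}v^k$ and $\bar M=\frac4n\sum_{j=1}^nM_j$.

Since $i\in\mathcal S_l$, fewer than $n/4$ unbanned peers have a ledger above $E_i^{l-1}$. Peers in $\mathcal G$ are never banned, so at least $n/4$ of them have a ledger of at most $E_i^{l-1}$. One such peer $j$ has $M_j\le\bar M$. Hence
$$E_i^l\ge E_i^{l-1}\ge E_j^{l-1}\ge V^{l-1}-\bar M .$$

A lie with $p_i^k=1$ causes an immediate ban. So all lies of peer $i$ in main rounds up to step $l$ belong to $\mathcal L_i'$, and
$$\sum_{k\in\mathcal L_i',\,k\le l}\big(\|h_i^k\|^2-\|\tilde h_i^k\|^2\big)=\sum_{k\le l}\|h_i^k\|^2-E_i^l\le(V^l+M_i)-(V^{l-1}-\bar M).$$
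Thus $H_i\le U_i+M_i+\bar M+v^*$, which also holds when the sum defining $H_i$ is empty.

By Lemma A.2, the last term of (2) is at most $\frac{C\sigma^2}n(p^{-2}+F/p)$. Finally, $F/p=K$ and $p^{-2}\le K$. ∎

**Lemma A.4 (tails).** We have
$$\mathbb E\Big\|\sum_kJ_k(\hat w^k-\bar w^k)\Big\|\le C\Delta_0,\qquad\sum_k\mathbb E\|\hat w^k-\bar w^k\|^2\le C\Delta_0^2 .$$

*Proof.* The map $J_k$ is $\mathcal F_k$-measurable and $\|J_kv\|^2\le2\|v\|^2$. Doob's inequality and Lemma A.2 give $\mathbb E|w_i-\bar w|_K^2\le C\Delta_0^2$.

Let $D$ be the $r$-th smallest of the numbers $|w_i-\bar w|_K$, $i\in\mathcal G$, and let $\bar\Delta=\max\{\Delta_0,4D\}$. By Lemma A.1(c), $\mathbb E\bar\Delta^2\le C\Delta_0^2$. The seminorms $|\cdot|_k$ are nondecreasing in $k$, so parts (b) and (a) give
$$\Delta_k\le\bar\Delta,\qquad|\tilde w_i-\bar w|_k\le2\bar\Delta\quad\text{for }i\in\mathcal W_k. \tag{3}$$

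By convexity, $\|\hat w^k-\bar w^k\|^2\le\frac2n\sum_{i\in\mathcal W_k}\|\tilde w_i^k-\bar w^k\|^2$. Sum over $k$, and apply (3) to each peer at the last step at which it belongs to $\mathcal W_k$. The total is at most $8\bar\Delta^2$, which proves the second bound.

The thresholds $\Delta_k$ are nondecreasing. They split the run into at most $\bar\Delta/\Delta_0$ phases of constant threshold. Within a phase, the sets $\mathcal W_k$ can only shrink. So peer $i$ contributes on an initial segment of the phase, with nondecreasing weights $1/|\mathcal W_k|\le2/n$.

By (3), all partial sums $\sum_{k\le j}J_k(\tilde w_i^k-\bar w^k)$ up to the end of that segment have norm at most $2\bar\Delta$. Summation by parts bounds the peer's contribution to the phase by $\frac4n\cdot2\bar\Delta$. Summing over peers and phases gives $8\bar\Delta^2/\Delta_0$, whose expectation is at most $C\Delta_0$. ∎

### A.3 Convex case

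*Proof of Theorem 3.1.* Lemma A.3 bounds the number of checks. Let $\varphi_k=f(\bar x^k)-f(x^*)$ and
$$e^k=\hat g^k-\nabla f(x^k)=(\hat h^k-\bar h^k)+(\hat w^k-\bar w^k).$$
Since $\bar x^k-x^k=\frac2{k+1}(z^k-z^{k-1})$, smoothness and convexity give
$$\tfrac{k(k+1)}2\varphi_k\le\tfrac{k(k-1)}2\varphi_{k-1}+k\langle\nabla f(x^k),z^k-x^*\rangle+L\|z^k-z^{k-1}\|^2 .$$
The projection inequality and Young's inequality give
$$k\langle\hat g^k,z^k-x^*\rangle\le\tfrac1{2\gamma}\big(\|z^{k-1}-x^*\|^2-\|z^k-x^*\|^2-\|z^k-z^{k-1}\|^2\big),$$
$$-k\langle e^k,z^k-z^{k-1}\rangle\le\gamma k^2\|e^k\|^2+\tfrac1{4\gamma}\|z^k-z^{k-1}\|^2 .$$
Combine these, use $L\le1/(4\gamma)$, and sum over $k$:
$$\tfrac{K(K+1)}2\varphi_K\le\frac{R^2}{2\gamma}-\sum_kk\langle e^k,z^{k-1}-x^*\rangle+\gamma K^2\sum_k\|e^k\|^2 .$$
In the middle sum, the heads have mean zero by Lemma A.3. The tails contribute $K\big\langle\sum_kJ_k(\hat w^k-\bar w^k),\,(x^0-x^*,R)\big\rangle$. Lemmas A.3 and A.4 now give
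$$\tfrac{K(K+1)}2\,\mathbb E\varphi_K\le\frac{R^2}{2\gamma}+CKR\Delta_0+\frac{C\gamma K^3\sigma^2}n .$$
Substituting $\gamma$ and $\Delta_0$ completes the proof. ∎

*Proof of Corollary 3.1.* Run Algorithm 1 on a uniformly random committee of $s=\min\{n,\lfloor c_0m\sqrt K\rfloor\}$ peers, and abort if it would exceed $2mK$ checks. Let $\delta'=(\delta+\frac12)/2$.

If the Byzantine fraction of the committee is at most $\delta'$, Theorem 3.1 bounds the expected number of checks by $Cc_0mK$. Choose $c_0$ so that an abort then has probability at most $0.05$. For $K$ larger than a constant, the committee has this property with probability at least $0.9$, by Hoeffding's inequality for sampling without replacement (and surely if $s=n$). By Markov's inequality, with probability at least $0.8$ the error is at most $C(LR^2/K^2+\sigma R/\sqrt{sK})$. The upper bound follows from $sK\ge c\min\{nK,mK^{3/2}\}$.

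For the lower bound, let $c$ be the constant of Theorem 3.2 and put $s=c^2N/K$. If $s<1$, then $K>c^2N\ge c^2(N/m)^{2/3}$. Otherwise $mK\ge cs\sqrt K$, that is, $K^{3/2}\ge c^3N/m$. ∎

### A.4 The tail assumption of BTARD

Assumption 3.2 of Gorbunov et al. (2022) implies $\mathbb P\{\|\nabla f(x,\xi)-\nabla f(x)\|>u\sigma\}\le u^{-4}$. By Lemma A.1(c) and Markov's inequality, the pilot round has $\mathbb P\{D>u\sigma\}\le Cu^{-4}$. Hence $\mathbb P\{\|y_i^k\|>u\sigma\}\le Cu^{-4}$.

Take $\tau=\sigma\sqrt n$. Integrating this bound gives the first two claims of Lemma A.2, together with $\mathbb E\|h_i^k\|^4\le C\sigma^4\ln(en)$. The third claim then holds with $F=\sqrt{K\ln(en)}$, by the same proof with $b_k=0$. The remaining arguments apply with $p=\min\{1,F/K\}$; if $p=1$, the last term of (2) vanishes.

Conversely, the samples in Appendix B.2 range over an interval of length $\sigma$. They satisfy that assumption by Hoeffding's inequality, since $2e^{-2t}<t^{-2}$ for all $t>0$. This proves the last row of Table 1.

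## B Lower bounds

### B.1 Information gained from a check

We compare two hypotheses $\theta\in\{+,-\}$. Each peer has true values $X=(X_1,\dots,X_K)$, reports $Y=(Y_1,\dots,Y_K)$ and a type $Z\in\{0,1\}$. These triples take finitely many values and are i.i.d. across peers. In both constructions, $(Y,Z)$ has the same support under the two hypotheses. We write $\mathrm{KL}(\cdot)$ for the divergence of a law under $+$ from the same law under $-$, and we use $\mathrm{KL}\le\chi^2$.

**Lemma B.1.** Let $t,u\in(0,1]$, and suppose that:

(i) $n\,\mathrm{KL}(Y)\le0.1$;

(ii) $\mathrm{KL}(Z\mid Y=y)\le Ct^2$ for every $y$;

(iii) given $(Y,Z)$, the $X_k$ are independent, and their laws $\kappa_\theta$ satisfy $\sum_{x\ne Y_k}\kappa_\theta(x)\le u/2$ and $|\kappa_+(x)-\kappa_-(x)|\le Ct\,\kappa_-(x)$ for $x\ne Y_k$.

A test that sees all reports, adaptively reads at most $A$ true values, and errs with probability at most $0.3$ under each hypothesis has $A\ge c/(ut^2)$.

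*Proof.* Given $(Y,Z)$, generate $X$ as follows. Flag each entry independently with probability $u$. An unflagged entry equals $Y_k$. A flagged entry equals $x\ne Y_k$ with probability $\kappa_\theta(x)/u$, and equals $Y_k$ with the remaining probability, which is at least $1/2$. By (iii), the two laws of a flagged entry have $\chi^2$-divergence at most $Ct^2$.

Let each query also reveal the flag and, if the entry is flagged, the peer's type. This only helps the test. Flags are independent of $(Y,Z)$ and have the same law under both hypotheses. So unflagged answers carry no information and leave the posterior of $Z$ unchanged.

A new query is flagged with probability $u$. It then adds at most $Ct^2$ to the divergence for the type, by (ii), and at most $Ct^2$ for the value. By the chain rule, the whole transcript has divergence at most $0.1+CAut^2$. The test requires total variation distance at least $0.4$, so Pinsker's inequality makes this divergence at least $0.32$. ∎

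**Reduction from optimization.** Let $Q=[-R,R]$ and $f(x,\xi)=-\xi x$, where the samples $\xi$ are a fixed multiple of the $X_k$ and have mean $\theta\mu$. A point with error below $\mu R$ has sign $\theta$. For $f(x,\xi)=\frac12(x-\xi)^2$ on $\mathbb R$, the same holds for a point at distance less than $\mu$ from $x^*$. In both cases, a gradient carries exactly the information in its sample.

Our adversaries set $Z=1$ with probability $\eta=\delta/100$. They act online, ignore the protocol, and corrupt at most $2\eta n$ peers in expectation. Capping the corruptions at $\delta n$ changes the run with probability at most $0.02$. Against the capped adversary, an $(\varepsilon,A)$-secure protocol exceeds $100A$ checks with probability at most $0.01$.

If $\varepsilon<\mu R$, we thus obtain a test with at most $100A$ queries and error probability at most $0.28$. So it suffices to verify (i)–(iii), and then $A\ge c/(ut^2)$.

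### B.2 Bounded noise: proof of Theorem 3.2

Let $X_k\in\{\pm1\}$ and $\xi=\sigma X_k/2$. Set
$$\lambda=\frac1{20\sqrt K},\qquad t=s^{-1/2},\qquad a=\frac{\eta t\lambda}8 .$$
For a string of length $k\le K$ with sum $S$, let $P_b=e^{bS}/(2\cosh b)^k$. This is the law of i.i.d. signs with mean $\tanh b$. The true values follow $P_{\theta a}$, so $\mu=\frac\sigma2\tanh a\ge c\sigma/\sqrt{sK}$.

**Reports.** Let $G=\frac12(P_\lambda+P_{-\lambda})$. We have $\cosh^K\lambda\le2$ and $|\sinh aS|\le\frac a\lambda\cosh\lambda S$. Hence, on every prefix,
$$\tfrac12(P_a+P_{-a})\le2G,\qquad\tfrac12|P_a-P_{-a}|\le\tfrac{\eta t}4G. \tag{4}$$
Peers with $Z=0$ are truthful. Peers with $Z=1$ report according to
$$B_\theta=G-\theta\,\tfrac{1-\eta}{2\eta}(P_a-P_{-a})=(1-\theta\epsilon)G .$$
Here $\epsilon$ depends on the prefix, and $|\epsilon|\le t/4$ by (4). So $B_\theta$ is a probability law. Under both hypotheses, the law of $Y$ is $\Pi=\eta G+\frac{1-\eta}2(P_a+P_{-a})$, which gives (i).

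**Types.** The posterior probabilities of $Z=1$ and $Z=0$ are $\eta B_\theta/\Pi$ and $(1-\eta)P_{\theta a}/\Pi$. Since $\Pi\ge\eta G$, the $\chi^2$-divergence between the two posteriors is at most
$$\Big(\frac{B_+}{B_-}-1\Big)^2+\frac{(P_a-P_{-a})^2}{\eta P_{-a}G}\le Ct^2+\frac{16}\eta a^2S^2e^{(3a-\lambda)|S|}\le Ct^2 .$$
We used $|\sinh x|\le|x|e^{|x|}$ and $3a\le\lambda/2$. This gives (ii).

**Online lies.** Under $B_\theta$, the mean of the next report given the previous ones is
$$\phi_\theta=\frac{\psi_0-\theta\psi_1}{1-\theta\epsilon},\qquad\psi_1=\frac{1-\eta}{2\eta}\cdot\frac{P_a+P_{-a}}G\tanh a,$$
where $\psi_0$ is the corresponding mean under $G$. We have $|\psi_0|\le\lambda$ and, by (4), $0\le\psi_1\le t\lambda/4$. Thus $|\phi_\theta|\le5\lambda/3$ and $|\phi_+-\phi_-|\le Ct\lambda$.

Given the past, couple $X_k$ and $Y_k$ so that $Y_k$ has mean $\phi_\theta$ and
$$\mathbb P\{X_k=-y,\ Y_k=y\}=\lambda+\tfrac y4(\phi_\theta-\theta\tanh a)\in\big[\tfrac\lambda2,\tfrac{3\lambda}2\big],\qquad y=\pm1 .$$
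Then $X_k$ has mean $\theta\tanh a$ whatever the past, as required. A Byzantine peer implements this coupling by drawing $Y_k$ after seeing $X_k$.

The coupling depends on the past only through the reports. So the $X_k$ are independent given $(Y,Z)$, and
$$\mathbb P\{X_k\ne Y_k\mid Y,Z=1\}=\frac{2\lambda+Y_k(\phi_\theta-\theta\tanh a)/2}{1+Y_k\phi_\theta}.$$
This number lies in $[\lambda/2,4\lambda]$ and changes by at most $Ct\lambda$ with $\theta$. Hence (iii) holds with $u=8\lambda$, and $A\ge c/(ut^2)\ge cs\sqrt K$. ∎

### B.3 Heavy tails: proof of Theorem 3.3

This adversary only censors. Let $T=T_\alpha(s,K)$, $X_k\in\{-1,0,1\}$ and $\xi=\sigma TX_k/2$. Set
$$q=\frac{T^{-\alpha}}8,\qquad W=\sqrt{8qK},\qquad\lambda=\frac\eta{32\Gamma W},\qquad t=\frac{T^{\alpha/2-1}}{2\sqrt s}.$$
The two terms in the definition of $T$ ensure that $W\ge1$ and $t\le1/2$.

The true values are i.i.d. with $P_\theta(\pm1)=q(1+\lambda(1\pm\theta t))$. Then $\mathbb E|\xi|^\alpha\le(\sigma/2)^\alpha$, so Assumption 3.1 holds. Moreover,
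$$\mu=\sigma Tq\lambda t=\frac{\eta\sigma}{512\,\Gamma\sqrt{sK}} .$$
The adversary will make the reports follow the law $P_0$ with $P_0(\pm1)=q$.

**Likelihood ratios.** Let $N_k^+,N_k^-,N_k^0$ count the three values among a peer's first $k$ reports. Let $\nu$ be the first $k$ with $\max_\pm|N_k^\pm-qk|>\Gamma W$, or $\infty$ if there is none. For $k\le\min\{\nu,K\}$, we have $|N_k^\pm-qk|\le2\Gamma W=\eta/(16\lambda)$.

Let $\Lambda_\theta$ be the likelihood ratio of such a prefix under $P_\theta$ against $P_0$. Using $\ln(1+x)\le x$, we get
$$\ln\Lambda_\theta\le\lambda(1+\theta t)N_k^++\lambda(1-\theta t)N_k^--\frac{2q\lambda}{1-2q}N_k^0\le\frac\eta4,$$
$$\Big|\ln\frac{\Lambda_+}{\Lambda_-}\Big|\le2\lambda t\,|N_k^+-N_k^-|\le\frac{\eta t}4 .$$
In the first line, the terms proportional to $k$ cancel. Consequently $\omega_\theta=1-(1-\eta)\Lambda_\theta$ satisfies
$$\frac\eta2\le\omega_\theta<1,\qquad\Big|\frac{\omega_+}{\omega_-}-1\Big|\le t,\qquad\Big|\frac{1-\omega_+}{1-\omega_-}-1\Big|\le t. \tag{5}$$

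**The attack.** In rounds $k\le\nu$, peers with $Z=0$ are truthful. A peer with $Z=1$ and $X_k=\pm1$ reports $0$ with probability $\pi_\theta(\pm1)/P_\theta(\pm1)$, where
$$\pi_\theta(\pm1)=\frac{q\lambda(1\pm\theta t)}{\omega_\theta}\le q$$
and $\omega_\theta$ is computed from its first $k-1$ reports. In all other cases it reports $X_k$.

We claim that the reports follow $P_0$ up to time $\nu$. Suppose that a prefix of length $k-1<\nu$ has its $P_0$-probability. By Bayes' rule, the posterior probability of $Z=1$ is then $\omega_\theta$. So the next report equals $\pm1$ with probability $P_\theta(\pm1)-\omega_\theta\pi_\theta(\pm1)=q$, and the claim follows by induction.

Freedman's inequality (1975) states that a martingale started at zero, with increments bounded by $1$ and total conditional variance at most $V$, reaches $x>0$ with probability at most $\exp(-x^2/(2V+2x/3))$. Taking $x=\Gamma W$ and $V=qK=W^2/8$ gives $\mathbb P\{\nu\le K\}\le4e^{-\Gamma}$.

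After time $\nu$, the two adversaries differ.

- *Adaptive.* The peer is corrupted whatever its type, and it censors by the same rule with $\omega_\theta$ replaced by $1$. All reports are then i.i.d. with law $P_0$, so (i) holds. Since $4e^{-\Gamma}=\eta$, at most $2\eta n$ peers are corrupted in expectation.
- *Static.* The peer becomes truthful. Since $\chi^2(P_+,P_-)\le8q\lambda^2t^2$ and $4nt^2\le e^\Gamma$, the chain rule gives (i):
$$n\,\mathrm{KL}(Y)\le n\cdot4e^{-\Gamma}\cdot8qK\lambda^2t^2\le(W\lambda)^2\le0.1 .$$

In both cases, the reports after $\nu$ are independent of $Z$ given the earlier ones. Hence $\mathbb P\{Z=1\mid Y\}$ equals $\omega_\theta$ at time $\min\{\nu,K\}$, and (5) gives (ii).

**Checks.** The rule depends on the past only through the reports, so the $X_k$ are independent given $(Y,Z)$. A lie is possible only if $Y_k=0$ and the censoring rule is in force. In that case
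$$\kappa_\theta(\pm1)=\frac{\pi_\theta(\pm1)}{P_\theta(0)+\pi_\theta(1)+\pi_\theta(-1)} .$$
Here $P_\theta(0)\ge1/2$ does not depend on $\theta$. By (5) and $t\le1/2$, these two probabilities sum to at most $8q\lambda/\eta$, and each changes by a factor $1+O(t)$ with $\theta$. So (iii) holds with $u=16q\lambda/\eta\le1$. Lemma B.1 gives
$$A\ge\frac c{ut^2}=64\,c\,\Gamma s\sqrt K\,T^{2-\alpha/2}=64\,c\,\Gamma sF_\alpha(s,K). \qquad ∎$$
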